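\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\renewcommand{\thethmnum}{\Alph{thmnum}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title[Column Sampling for Subspace Clustering]{Near-Optimal Column Sampling for Clustering into Well-Conditioned Independent Subspaces}
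\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Subspace Clustering, CUR Decomposition, Coresets, Randomized Sampling}
\subjclass[2020]{15A23, 62H30, 68W20}

\begin{document}

\begin{abstract}
We ask how many columns of an arbitrary real matrix are needed to preserve its least-squares distance to every union of independent linear subspaces of total dimension at most $k$. We construct sampling probabilities, computable in polynomial time, for which $O(k\log k)$ columns preserve all these costs up to a factor $O(\kappa^2)$, where $\kappa$ is the condition number of the family of subspaces. For relative error $\eps$, with $\kappa$ fixed and $\eps$ fixed and small, we determine the number of columns needed up to logarithmic factors. It is $k$ for mutually orthogonal subspaces, and $k^2$ for every $\kappa>1$. For $\kappa>1$ and $\ell\ge2$ subspaces of dimension at most $d$, it is $\ell d^2$. No bound depends on the size, spectrum or bit length of the matrix, and polynomial dependence on $\kappa$ is unavoidable. The main tool is an analogue, for arbitrary vector configurations, of Foster's theorem on effective resistances.
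\end{abstract}

\maketitle

\section{Introduction}

A CUR decomposition describes a matrix through a few of its own columns and rows. Hamm and Huang \cite{HH} showed that random sampling produces an exact decomposition $A=CU^\dagger R$ of a rank $k$ matrix from about $k\log k$ columns and rows, up to factors involving the condition number of $A$. They also showed that this survives perturbations of the sampling probabilities. Their application is the Subspace Clustering Problem: if the columns lie exactly on a union of independent subspaces and are generic in each, then the sampled decomposition reveals the clusters, by a theorem of Aldroubi, Hamm, Koku and Sekmen \cite{AHKS}.

Measured data do not lie exactly on subspaces. One then seeks the union of subspaces which minimizes the sum of squared distances to the columns, and the stability question becomes the following. \emph{If a union of independent subspaces fits the sampled columns well, must it fit the whole matrix well?}

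For a single subspace, $O(k\log k)$ columns are known to suffice \cite{CEMMP,CMM}. For unrestricted unions there may be no small subset with this property \cite{HP}, and the bounds of \cite{FSS,Tukan} for integer data are exponential in $k$. Independent subspaces, the basic model for factorization and self-expression methods \cite{AHKS,CK,EV}, lie between these cases. For them, sampling uniformly, by column lengths or by leverage scores can fail even in the plane (Remark \ref{REM:Fail}).

This article shows that one further score repairs leverage score sampling. Like an effective resistance, it measures how much a column ties together directions that the other columns would allow to be separated. For a matrix of rank $k$, these scores sum to at most $k-1$. From this we derive sampling bounds for arbitrary data whose dependence on $k$ is optimal up to logarithms.

\section{Main Results}

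An \emph{arrangement} is a list $\cS=(S_1,\dots,S_\ell)$ of nonzero linear subspaces of $\R^m$. Its total dimension is $\dim\cS:=\sum_i\dim S_i$. For a matrix $A$ with columns $a_1,\dots,a_n$, put
\[ c(x,\cS):=\min_i\dist(x,S_i)^2,\qquad \cost(A,\cS):=\sum_{j}c(a_j,\cS).\]
Let $Q=[Q_1\ \cdots\ Q_\ell]$, where the columns of $Q_i$ are an orthonormal basis of $S_i$. The arrangement is \emph{independent} if $Q$ has full column rank, and then its \emph{condition number} is $\kappa(\cS):=\sigma_{\max}(Q)/\sigma_{\min}(Q)$. Thus $\kappa(\cS)=1$ exactly when the subspaces are mutually orthogonal. For two subspaces with smallest principal angle $\theta$, it equals $\cot(\theta/2)$. It is unrelated to the condition number of the data.

Let $\fA(k,\kappa)$ be the class of independent arrangements with $\dim\cS\le k$ and $\kappa(\cS)\le\kappa$. Let $\fA(\ell,d,\kappa)\subset\fA(\ell d,\kappa)$ consist of those with at most $\ell$ subspaces, each of dimension at most $d$. An \emph{$\eps$-coreset} of $A$ for a class $\fA$ is a matrix $C$ of rescaled columns of $A$ such that
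\[|\cost(C,\cS)-\cost(A,\cS)|\le\eps\cost(A,\cS)\quad\text{for all }\cS\in\fA.\]

The following are short forms of our theorems. The matrix $A$ is arbitrary, and $\widetilde O$ hides factors logarithmic in $k$, $\kappa$ and $1/\eps$.

\begin{thmnum}[Theorem \ref{THM:Linear}]\label{THM:A}
Given $A$ and $k$, one can compute in polynomial time a distribution on the columns with the following property. If $C$ consists of $O(k\log k)$ rescaled independent samples, then with high probability $\cost(C,\cS)$ and $\cost(A,\cS)$ are within a factor $50\kappa(\cS)^2$ of each other, simultaneously for all independent $\cS$ with $\dim\cS\le k$.
\end{thmnum}

The distribution and sample size do not depend on $\kappa$ or on the number of subspaces. Sampling rows as well reduces clustering with respect to $\fA(\ell,d,\kappa)$ to an intersection matrix with $O(k\log k)$ rows and columns, where $k=\ell d$, at the price of a factor $O(\kappa^4)$ in cost (Corollary \ref{COR:CUR}). More columns give relative error.

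\begin{thmnum}[Theorems \ref{THM:Relative} and \ref{THM:Local}]\label{THM:B}
With high probability, sampling from the same distribution yields an $\eps$-coreset with $\widetilde O(\kappa^2k^2\eps^{-3})$ columns for $\fA(k,\kappa)$, and one with $\widetilde O(k\eps^{-5})$ columns for $\fA(k,1)$. For $\fA(\ell,d,\kappa)$ there is always an $\eps$-coreset with $\widetilde O(\kappa^4\ell d^2\eps^{-5})$ columns. It can be sampled in polynomial time once a $2$-approximate clustering is given.
\end{thmnum}

The jump from $k$ to $k^2$ between orthogonal and nonorthogonal subspaces is real.

\begin{thmnum}[Theorems \ref{THM:LowerDim} and \ref{THM:LowerKappa}]\label{THM:C}
Let $\kappa>1$, let $\ell,d\ge2$, and let $\eps$ be small enough in terms of $\kappa$. Then some matrices require $\Omega(\ell d^2)$ columns in every $\eps$-coreset for $\fA(\ell,d,\kappa)$, and some require $\Omega(k^2)$ for $\fA(k,\kappa)$. If $\kappa\ge6$ and $k\gtrsim\log^2\kappa$, then even a factor $2$ approximation over $\fA(k,\kappa)$ can require $\Omega(\kappa^2k/\log^3\kappa)$ columns.
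\end{thmnum}

We do not claim that the exponents of $\eps$ and $\kappa$ in our upper bounds are optimal. The results reduce the size of the clustering problem; they do not give a polynomial time algorithm for solving the reduced problem.

\subsection{Prior Works}

Minimizing $\cost(A,\cS)$ over $\ell$ flats of dimension $d$ is known as projective clustering. Har-Peled \cite{HP} showed that small coresets need not exist for its maximum-distance version, already for two planes. For points on an integer grid, coresets were constructed by Edwards and Varadarajan \cite{EdV}, Varadarajan and Xiao \cite{VX}, and Feldman, Schmidt and Sohler \cite{FSS}. Tukan et al.\ \cite{Tukan} state the size $(8d^3\log(m\Delta))^{O(\ell d)}\log n$ for data of aspect ratio $\Delta$. These results allow dependent and affine subspaces, so ours do not contain them. They restrict the data, whereas we restrict the arrangements. For a single subspace, small coresets are known for the squared distance \cite{CEMMP,CMM} and for other powers; see \cite{LMW} and its references.

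Graph sparsification is a special case of our problem. If $A$ is the incidence matrix of a graph on $k$ vertices, then the cost of two complementary coordinate subspaces is the size of a cut. So Theorem \ref{THM:B} extends the near-linear cut sparsifiers of Bencz\'ur and Karger \cite{BK}, with a worse dependence on $\eps$, to all matrices and all orthogonal arrangements. Our scores are modeled on the use of effective resistances by Spielman and Srivastava \cite{SS}.

We also borrow sensitivity sampling \cite{LS,FL}, the reduction of sensitivity bounds to a low-rank approximation \cite{VX}, and the use of chaining for coresets \cite{CLSS}. The greedy step in Lemma \ref{LEM:Span} is due to Bucarelli, Larsen, Schwiegelshohn and Toftrup \cite{BLST}, who used it to prove additive error bounds. The first step of that lemma is a maximal volume argument in the tradition of \cite{GT,GS}.

\subsection{Layout}

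Section \ref{SEC:Background} fixes notation and records the results we cite. Section \ref{SEC:Scores} constructs the scores, and Section \ref{SEC:Stability} states the sampling theorems and derives the consequence for CUR. Section \ref{SEC:Lower} proves the lower bounds, and Section \ref{SEC:Summary} tabulates the complexities. The last two sections prove the sampling theorems.

\section{Background}\label{SEC:Background}

\subsection{Notations}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $A_k$ for a truncated SVD, and $P_S$ for the orthogonal projection onto $S$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which in hypotheses are taken sufficiently large. Throughout, $A\ne0$, $\eps,\delta\in(0,\frac12]$ and $\alpha\in(0,1]$.

A \emph{sample} from a distribution $p$ on $[n]$ is a list $j_1,\dots,j_N$ of independent draws. For a matrix $X$ with columns $x_j$, the matrix $\widehat X$ has columns $x_{j_t}/\sqrt{Np_{j_t}}$. With $w_j:=\#\{t:j_t=j\}/(Np_j)$, we have $\cost(\widehat X,\cS)=\sum_jw_jc(x_j,\cS)$. Indices with $p_j=0$ will always belong to zero columns, and are discarded. For a function $g$ on $[n]$, set $\E_pg:=\sum_jp_jg(j)$ and $\E_Ng:=\frac1N\sum_tg(j_t)$.

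Distance to a set is $1$-Lipschitz, and an arrangement lies in a subspace of dimension $\dim\cS$ or less. Hence
\begin{equation}\label{EQN:Basic}
\begin{gathered}
\big|\cost(X,\cS)^{1/2}-\cost(Y,\cS)^{1/2}\big|\le\|X-Y\|_F,\\
\cost(A,\cS)\ge\|A-A_k\|_F^2\quad\text{if }\dim\cS\le k.
\end{gathered}
\end{equation}

\subsection{Known Results}

\begin{theorem}[\cite{Tropp}]\label{THM:Tropp}
Let $\overline M$ be the average of $N$ independent copies of a random positive semidefinite matrix of order $D$ with mean $I$ and norm at most $L$. Then
\[\Prob(\|\overline M-I\|>\eps)\le2De^{-\eps^2N/(3L)},\qquad \E\|\overline M\|\le2+\frac{L\log D}{N}.\]
For fixed symmetric matrices $M_t$ of order $D$ and independent standard Gaussians $\gamma_t$, we have $\E\|\sum_t\gamma_tM_t\|\le(2\log(2D)\|\sum_tM_t^2\|)^{1/2}$.
\end{theorem}

\begin{theorem}[\cite{CMM}]\label{THM:PCP}
Suppose that $\lambda:=\|A-A_k\|_F^2/k>0$ and that $Kp_j\ge a_j^T(AA^T+\lambda I)^{-1}a_j$ for all $j$. If $N\gtrsim K\log(k/\delta)$, then with probability at least $1-\delta$, every orthogonal projection $P$ of rank at most $k$ satisfies
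\begin{equation}\label{EQN:PCP}
\tfrac12\|(I-P)A\|_F^2\le\|(I-P)\widehat A\|_F^2\le\tfrac32\|(I-P)A\|_F^2.
\end{equation}
\end{theorem}

\begin{theorem}[Talagrand's inequality; see \cite{Bousquet}]\label{THM:Talagrand}
Let $Z=\sup_g|\E_Ng-\E_pg|$, taken over a family of functions with $0\le g\le M$ and $\E_pg\le2$. If $N\gtrsim M\eps^{-2}\log(1/\delta)$, then $Z\le2\E Z+\eps/2$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\cite{Warren,PR}]\label{THM:Warren}
A list of $M\ge2$ real polynomials of degree at most two in $\nu$ variables takes at most $M^{O(\nu)}$ sign patterns in $\{-,0,+\}^M$.
\end{theorem}

We also use symmetrization, the subgaussian maximal inequality, the Johnson--Lindenstrauss lemma, Gaussian concentration and the Sudakov--Fernique inequality in their textbook forms \cite{Vershynin}.

\section{Resistance Scores}\label{SEC:Scores}

\subsection{An Analogue of Foster's Theorem}

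Let $B\in\R^{m\times n}$ have rank $r\ge1$ and columns $b_j$. If the columns lie on independent subspaces, then they are eigenvectors of the projections associated with the direct sum. We therefore measure how far they are from being eigenvectors of a given $X\in\R^{m\times m}$:
\[f_j(X):=\dist(Xb_j,\R b_j)^2,\qquad\cE(X):=\sum_jf_j(X).\]
When $B$ is an incidence matrix and $X$ is diagonal, $2\cE$ is the Laplacian form of the graph. In general these forms involve at least $r^2$ variables, so a dimension count suggests that about $r^2$ columns are needed to approximate $\cE$. We show that the correct order is $r$.

Let $B=W\Sigma V^T$ be a compact SVD and let $v_j:=V(j,:)^T$. The leverage scores are $\tau_j:=|v_j|^2$. Put $u_j:=W^Tb_j/|b_j|$, with $u_j:=0$ if $b_j=0$. On $\R^{r\times r}$ with the Frobenius inner product, define the positive semidefinite operators
\[H_j(Y):=(I-u_ju_j^T)Yv_jv_j^T,\qquad H:=\sum_jH_j,\qquad\Phi(Y):=\sum_j\langle u_jv_j^T,Y\rangle\,u_jv_j^T.\]
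Since $\sum_jv_jv_j^T=I$, we have
\begin{equation}\label{EQN:Key}
H=I-\Phi,\qquad\tr\Phi=\sum_j\tau_j=r.
\end{equation}
So $H$ acts on a space of dimension $r^2$, but differs from the identity by an operator whose trace is only $r$. Define the \emph{resistance score} $\rho_j$ and the \emph{total score} $s_j$ by
\[\rho_j:=\tr(H_jH^\dagger\Phi),\qquad s_j=s_j(B):=\tau_j+\rho_j.\]
Given the SVD, all scores can be computed in $O(nr^4+r^6)$ operations. For $B=0$ we set $s_j=0$.

\begin{theorem}\label{THM:Foster}
The resistance scores are nonnegative and
\[\sum_j\rho_j=r-\dim\ker H\le r-1,\]
so that $\sum_js_j\le2r-1$. Moreover, there are positive semidefinite matrices $G_j$ of order at most $r^2+r$, with $\sum_jG_j=I$ and $\|G_j\|\le s_j$, such that for all real $\xi_j$ and all $X$,
\begin{equation}\label{EQN:Forms}
\Big|\sum_j\xi_jf_j(X)\Big|\le\Big\|\sum_j\xi_jG_j\Big\|\cE(X),\qquad
\Big|\sum_j\xi_j|Xb_j|^2\Big|\le\Big\|\sum_j\xi_jG_j\Big\|\,\|XB\|_F^2.
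\end{equation}
\end{theorem}

\begin{proof}
By \eqref{EQN:Key}, $H$ and $\Phi$ commute and the spectrum of $\Phi$ lies in $[0,1]$. Hence $H^\dagger\Phi\succeq0$ and $\rho_j\ge0$. Since $\Phi$ is the identity on $\ker H$,
\[\sum_j\rho_j=\tr(HH^\dagger\Phi)=r-\dim\ker H.\]
The kernel contains $\Sigma$, because $\Sigma v_j$ is a multiple of $u_j$.

The identity $\frac1{1-\varphi}=1+\frac{\varphi}{1-\varphi}$, applied to the eigenvalues $\varphi<1$ of $\Phi$, gives $H^\dagger\preceq I+H^\dagger\Phi$. Write $H^{\dagger/2}$ for the square root of $H^\dagger$. Then
\[\|H^{\dagger/2}H_jH^{\dagger/2}\|=\|H_j^{1/2}H^\dagger H_j^{1/2}\|\le\|H_j\|+\tr(H_jH^\dagger\Phi)\le\tau_j+\rho_j.\]
Let $G_j$ be the direct sum of $v_jv_j^T$ and the restriction of $H^{\dagger/2}H_jH^{\dagger/2}$ to the range of $H$. Then $\sum_jG_j=I$ and $\|G_j\|\le s_j$.

Given $X$, set $Y=W^TXW\Sigma$ and $Y'=(I-WW^T)XW\Sigma$. As $b_j=W\Sigma v_j$,
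\[f_j(X)=\langle Y,H_jY\rangle+|Y'v_j|^2,\qquad\cE(X)=\langle Y,HY\rangle+\|Y'\|_F^2.\]
Each $H_j$ vanishes on $\ker H$, so the first inequality in \eqref{EQN:Forms} follows. The second follows from $Xb_j=(XW\Sigma)v_j$ and $\|XW\Sigma\|_F=\|XB\|_F$.
\end{proof}

\subsection{Comparison with the Clustering Cost}

Let $\cS$ be independent and let $S_0:=(S_1+\dots+S_\ell)^\perp$. Let $\Pi_0,\dots,\Pi_\ell$ be the projections associated with $\R^m=S_0\oplus\dots\oplus S_\ell$. The extreme singular values of $Q$ satisfy $\sigma_{\min}\le1\le\sigma_{\max}$, so
\begin{equation}\label{EQN:Riesz}
\sigma_{\min}^2\sum_{i=0}^\ell|\Pi_ix|^2\le|x|^2\le\sigma_{\max}^2\sum_{i=0}^\ell|\Pi_ix|^2.
\end{equation}
The next lemma replaces the minimum in $c(x,\cS)$ by the sum
\[F(x,\cS):=|\Pi_0x|^2+\sum_{i=1}^\ell\dist(\Pi_ix,\R x)^2.\]

\begin{lemma}\label{LEM:Compare}
For all $x\in\R^m$, $\ \sigma_{\max}^{-2}\,c(x,\cS)\le F(x,\cS)\le2\sigma_{\min}^{-2}\,c(x,\cS)$.
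\end{lemma}

\begin{proof}
Assume $x\ne0$, and write $x_i=\Pi_ix$ and $c=c(x,\cS)$. For $i\ge1$, computing the area of the parallelogram on $x$ and $x_i$ in two ways gives
\[|x|^2\dist(x_i,\R x)^2=|x_i|^2\dist(x,\R x_i)^2\ge c|x_i|^2.\]
Also $|x|^2|x_0|^2\ge c|x_0|^2$. Summing and using \eqref{EQN:Riesz} proves the lower bound.

For the upper bound, say $S_1$ is nearest to $x$. Put $e=x-P_{S_1}x$ and $e_i=\Pi_ie$. Then $|e|^2=c$, and $x_i=e_i$ for $i\ne1$. Since $e\perp S_1$,
\[\dist(x_1,\R x)^2\le|x_1-x|^2=|e_1-e|^2=|e_1|^2+|e|^2.\]
Thus $F(x,\cS)\le|e|^2+\sum_{i\ge0}|e_i|^2\le(1+\sigma_{\min}^{-2})c$.
\end{proof}

\begin{corollary}\label{COR:Sensitivity}
For every independent $\cS$, of any total dimension, and every $j$,
\[c(b_j,\cS)\le2\kappa(\cS)^2s_j\cost(B,\cS).\]
\end{corollary}

\begin{proof}
We have $F(b_j,\cS)=|\Pi_0b_j|^2+\sum_{i\ge1}f_j(\Pi_i)$. Taking $\xi$ to be the $j$th coordinate vector in \eqref{EQN:Forms} gives $F(b_j,\cS)\le s_j\sum_{j'}F(b_{j'},\cS)$. Now apply Lemma \ref{LEM:Compare} to both sides.
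\end{proof}

\section{Stability of Subspace Clustering under Sampling}\label{SEC:Stability}

\subsection{Randomized Sampling}

Let $E=A-A_k$ have columns $e_j$. Call a distribution $p$ \emph{$\alpha$-admissible} for $(A,k)$ if
\begin{equation}\label{EQN:Admissible}
p_j\ge\alpha\max\left\{\frac{s_j(A_k)}{2k},\ \frac{|e_j|^2}{\|E\|_F^2}\right\},\qquad j\in[n],
\end{equation}
where the second term is omitted if $E=0$. By Theorem \ref{THM:Foster}, averaging the distributions proportional to the two terms gives a $\frac12$-admissible distribution. As in \cite{HH}, the parameter $\alpha$ allows the probabilities to be perturbed.

\begin{theorem}\label{THM:Linear}
Let $p$ be $\alpha$-admissible for $(A,k)$, let $N\gtrsim\alpha^{-1}k\log(k/\delta)$, and set $C=\widehat A$. With probability at least $1-\delta$, every independent $\cS$ with $\dim\cS\le k$ satisfies
\[\frac{\cost(A,\cS)}{50\kappa(\cS)^2}\le\cost(C,\cS)\le50\kappa(\cS)^2\cost(A,\cS).\]
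\end{theorem}

The proof is in Section \ref{SEC:ProofLinear}.

\begin{remark}
Suppose $\rank(A)=k$. The theorem says that any such arrangement containing the sampled columns contains all the columns, whatever its condition number and without any genericity assumption. Applied to the range of $C$, it gives $\rank(C)=k$, which is the column condition for an exact CUR decomposition \cite{HH}. For $A=I_k$ every column must be drawn, so no independent sampling scheme improves on the order $k\log k$.
\end{remark}

\begin{remark}\label{REM:Fail}
Let $A$ consist of $q$ copies of $(1,0)^T$, $q$ copies of $(0,1)^T$, and the single column $(1,1)^T$. The uniform, squared length and leverage score distributions all give the last column probability $O(1/q)$. The two coordinate axes have cost $1$ on $A$, and cost $0$ on any sample which misses that column. So these distributions need $\Omega(n)$ samples, although $k=2$ and $\kappa=1$.
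\end{remark}

\subsection{Relative Error}

The next two theorems are proved in Section \ref{SEC:ProofRelative}.

\begin{theorem}\label{THM:Relative}
Let $p$ be $\alpha$-admissible for $(A,k)$, and let $\kappa\ge1$. Then $\widehat A$ is an $\eps$-coreset of $A$ for $\fA(k,\kappa)$ with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $N\gtrsim\dfrac{\kappa^2k^2}{\alpha\eps^3}\log^2\Big(\dfrac{\kappa k}{\alpha\eps\delta}\Big)$;
\item[(ii)] $\kappa=1$ and $N\gtrsim\dfrac{k}{\alpha\eps^5}\log^2\Big(\dfrac{k}{\alpha\eps\delta}\Big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{THM:Local}
Suppose we are given at most $\ell$ subspaces of dimension at most $d$, not necessarily independent, whose cost on $A$ is at most twice the minimum over $\fA(\ell,d,\kappa)$. Then one can compute in polynomial time a distribution for which
\[N\gtrsim\left(\frac{\kappa^4\ell d^2}{\eps^4}+\frac{\ell d}{\eps^5}\right)\log^2\Big(\frac{\kappa\ell d}{\eps\delta}\Big)\]
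samples give an $\eps$-coreset of $A$ for $\fA(\ell,d,\kappa)$ with probability at least $1-\delta$. In particular, every matrix has a coreset of this size.
\end{theorem}

\subsection{Clustering from the Intersection Matrix}

Let $k=\ell d$. Sample $N$ rows of $A$ from a distribution which is $\frac12$-admissible for $(A^T,k)$. Rescale them and append $k$ zero rows to form $R$. Then sample $N$ columns from a distribution which is $\frac12$-admissible for $(R,k)$, and set $U=\widehat R$. Apart from the scaling and the zero rows, $U$ is the intersection matrix of a CUR approximation.

\begin{corollary}\label{COR:CUR}
Let $N\gtrsim k\log(k/\delta)$, and let $\mathcal T$ minimize $\cost(U,\cdot)$ over $\fA(\ell,d,3\kappa)$. Partition $[n]$ into sets $J_i$ according to the subspace of $\mathcal T$ nearest to $R(:,j)$. With probability at least $1-2\delta$,
\[\sum_i\|A(:,J_i)-A(:,J_i)_d\|_F^2\lesssim\kappa^4\min_{\cS\in\fA(\ell,d,\kappa)}\cost(A,\cS).\]
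\end{corollary}

The left side is the error of fitting a subspace of dimension at most $d$ to each cluster. These fitted subspaces need not be independent.

\begin{proof}
Write $\Omega A$ for the rescaled rows, and let $P$ be the orthogonal projection onto the range of $A_k$. We work on the events used in Section \ref{SEC:ProofLinear}, for both samples. For the row sample, they say that $\frac12|Px|^2\le|\Omega Px|^2\le\frac32|Px|^2$ for all $x$, and that \eqref{EQN:PCP} holds for $A^T$.

Let $\cS$ attain the minimum. The map $Tx=(\Omega Px,(I-P)x)$ multiplies squared norms by factors in $[\frac12,\frac32]$, so $\kappa(T\cS)\le3\kappa$. The second components of $T\cS$ span at most $k$ dimensions, so we may regard $T\cS$ as an arrangement in $\R^N\oplus\R^k$. Since $TA_k=(\Omega A_k,0)$, \eqref{EQN:Basic} gives
\[\cost(R,T\cS)\le3\cost(A_k,\cS)+2\|\Omega(A-A_k)\|_F^2\le15\cost(A,\cS).\]
Theorem \ref{THM:Linear}, used twice, gives $\cost(R,\mathcal T)\lesssim\kappa^4\cost(R,T\cS)$.

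Let $P'$ be the block diagonal projection onto the top $d$ right singular vectors of each $R(:,J_i)$. It has rank at most $k$, so
\[\sum_i\|A(:,J_i)-A(:,J_i)_d\|_F^2\le\|A(I-P')\|_F^2\le2\|R(I-P')\|_F^2\le2\cost(R,\mathcal T).\qedhere\]
\end{proof}

\section{Lower Bounds}\label{SEC:Lower}

These bounds apply to every way of selecting and rescaling columns.

\begin{theorem}\label{THM:LowerDim}
Let $\ell,d\ge2$, $\kappa>1$, $\mu=\frac{\kappa^2-1}{\kappa^2+1}$ and $\eps\le\mu^2/4$. There is a matrix whose $\eps$-coresets for $\fA(\ell,d,\kappa)$ all have at least $\frac12(\ell-1)\lfloor d/2\rfloor^2$ columns.
\end{theorem}

\begin{proof}
Let $q=\lfloor d/2\rfloor$, and let $x_u,y_v,z_v$, for $u,v\in[q]$, be orthonormal vectors. A \emph{block} consists of the $q^2$ columns $x_u+y_v$. Let $A$ consist of $\ell-1$ blocks in mutually orthogonal copies of $\R^{3q}$.

Fix a block, an index $u$ and a set $J\subset[q]$. Consider the arrangement formed by the spans of the other $\ell-2$ blocks together with
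\[S_1=\Span\{x_u,\ \mu y_v+\sqrt{1-\mu^2}\,z_v:v\in J\},\qquad S_2=\Span\{x_{u'},y_v:u'\ne u,\ v\in[q]\}.\]
The eigenvalues of $Q^TQ$ lie in $\{1,1\pm\mu\}$, so the arrangement belongs to $\fA(\ell,d,\kappa)$. The column $x_u+y_v$ of the fixed block has cost $1-\mu^2$ if $v\in J$, and cost $1$ otherwise. All other columns have cost $0$.

Given a coreset, let $w$ be the sum of the squared scale factors it gives to these $q$ columns. The choice $J=\emptyset$ shows that $w\le(1+\eps)q$. Next let $J$ be the set of $v$ for which $x_u+y_v$ is retained. Then
\[(1-\eps)(q-\mu^2|J|)\le(1-\mu^2)w\le(1-\mu^2)(1+\eps)q<(1-\tfrac34\mu^2)q.\]
If $|J|\le q/2$, the left side is at least $(1-\frac34\mu^2)q$, which is impossible. So $|J|>q/2$ for every $u$ in every block.
\end{proof}

Taking $\ell=2$ and $d=\lfloor k/2\rfloor$ gives the bound $\Omega(k^2)$ for $\fA(k,\kappa)$.

\begin{theorem}\label{THM:LowerKappa}
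Let $D\ge1$, $\kappa\ge3D$ and $k\gtrsim\log^2\kappa$. There is a matrix $A$ with $\Omega\big(\kappa^2k/(D^2\log^3\kappa)\big)$ columns such that any matrix of rescaled columns which preserves all costs over $\fA(k,\kappa)$ within a factor $D$ uses every column of $A$.
\end{theorem}

\begin{proof}
Let $t\ge1$ be the largest integer with $D^2t(t+1)2^t<\kappa^2$, and put $\zeta=t/\kappa^2\le\frac14$. Here a block consists of the $2^t$ columns $(1,x)\in\R^{t+1}$ with $x\in\{\pm1\}^t$. We place it in copy $0$ among $t+1$ orthogonal copies of $\R^{t+1}$, numbered $0,\dots,t$. Let $A$ consist of $\lfloor(k-t^2)/(t+1)\rfloor$ blocks in mutually orthogonal spaces of this kind. Since $t\le2\log_2\kappa$ and $2^t=\Omega(\kappa^2/(D^2t^2))$, the number of columns is as claimed.

Fix a block and a column $(1,z)$ in it. Both arrangements below include the spans of all the other blocks, so only the fixed block contributes to the cost. First add a line orthogonal to all the data. This shows that the rescaled columns retained from the fixed block have total squared norm at most $D(t+1)2^t$.

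For the second arrangement, let $L_i=\{(y_0,y):y_i=-z_iy_0\}\subset\R^{t+1}$ for $i\in[t]$. Every column of the block except $(1,z)$ lies in some $L_i$, and $(1,z)$ has squared distance $2$ from each. Let $S_i$ consist of the vectors equal to $\sqrt{1-\zeta}\,h$ in copy $0$, to $\sqrt\zeta\,h$ in copy $i$, and to zero elsewhere, for $h\in L_i$. The spectrum of $Q^TQ$ lies in $[\zeta,t]$, so adding $S_1,\dots,S_t$ gives an arrangement in $\fA(k,\kappa)$. For $a$ in copy $0$,
\[\dist(a,S_i)^2=\zeta|a|^2+(1-\zeta)\dist(a,L_i)^2.\]
Thus the cost on $A$ is at least $1$. If $(1,z)$ is omitted, the cost on the retained columns is at most $\zeta D(t+1)2^t<1/D$, a contradiction.
\end{proof}

\section{Summary of Complexities}\label{SEC:Summary}

Table \ref{TAB} collects the bounds for constant $\alpha$ and $\delta$. The first three rows use one distribution, which costs a truncated SVD and $O(mnk+nk^4+k^6)$ further operations. The last row uses an approximate clustering.

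\begin{table}[h]
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Class & Distortion & \# Cols & Lower bound & Ref\\ \hline
$\fA(k,\kappa)$ & $50\kappa^2$ & $O(k\log k)$ & $\Omega(k\log k)$ if i.i.d. & Thm \ref{THM:Linear}\\ \hline
$\fA(k,1)$ & $1\pm\eps$ & $\widetilde O(k\eps^{-5})$ & $k$ & Thm \ref{THM:Relative}(ii)\\ \hline
$\fA(k,\kappa)$ & $1\pm\eps$ & $\widetilde O(\kappa^2k^2\eps^{-3})$ & $\Omega(k^2)$ & Thm \ref{THM:Relative}(i)\\ \hline
$\fA(\ell,d,\kappa)$ & $1\pm\eps$ & $\widetilde O(\kappa^4\ell d^2\eps^{-5})$ & $\Omega(\ell d^2)$ & Thm \ref{THM:Local}\\ \hline
\end{tabular}
\medskip
\caption{Numbers of columns. The first two lower bounds come from $A=I_k$. The last two hold under the hypotheses of Theorem \ref{THM:LowerDim}.}\label{TAB}
\end{table}

\section{Proof of Theorem \ref{THM:Linear}}\label{SEC:ProofLinear}

Put $B=A_k$ and $\eta=\|E\|_F^2$, and let $G_j$ be the matrices of Theorem \ref{THM:Foster} for $B$. The random matrix $G_j/p_j$ has mean $I$ and norm at most $2k/\alpha$. By Theorem \ref{THM:Tropp}, with probability at least $1-\delta/2$,
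\begin{equation}\label{EQN:Event}
\Big\|\sum_j(w_j-1)G_j\Big\|\le\tfrac12.
\end{equation}
If $\eta=0$, then \eqref{EQN:PCP} follows from \eqref{EQN:Event} and \eqref{EQN:Forms}. If $\eta>0$, expanding in singular vectors gives
\[a_j^T\big(AA^T+\tfrac\eta kI\big)^{-1}a_j\le\tau_j+\frac{k|e_j|^2}{\eta}\le\frac{3k}{\alpha}p_j,\]
so \eqref{EQN:PCP} holds with probability at least $1-\delta/2$. Assume that both \eqref{EQN:PCP} and \eqref{EQN:Event} hold.

Fix $\cS$, write $\kappa=\kappa(\cS)$, and abbreviate $\Delta(X)=\cost(X,\cS)^{1/2}$. By \eqref{EQN:Forms} and \eqref{EQN:Event}, $\sum_jw_jF(b_j,\cS)$ lies between $\frac12$ and $\frac32$ times $\sum_jF(b_j,\cS)$. Lemma \ref{LEM:Compare} then yields
\[\Delta(\widehat B)\le\sqrt3\,\kappa\Delta(B),\qquad\Delta(B)\le2\kappa\Delta(\widehat B).\]
Apply \eqref{EQN:PCP} to the projections onto the range of $B$ and onto $\sum_iS_i$. This gives $\|\widehat E\|_F^2\le\frac32\eta$ and $\eta\le2\Delta(C)^2$. We also have $\eta\le\Delta(A)^2$. By \eqref{EQN:Basic},
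\begin{align*}
\Delta(C)&\le\sqrt3\,\kappa\big(\Delta(A)+\sqrt\eta\big)+\|\widehat E\|_F\le\big(2\sqrt3+\sqrt{3/2}\big)\kappa\Delta(A),\\
\Delta(A)&\le2\kappa\big(\Delta(C)+\|\widehat E\|_F\big)+\sqrt\eta\le\big(2+2\sqrt3+\sqrt2\big)\kappa\Delta(C).
\end{align*}
Both constants are less than $\sqrt{50}$.\qed

\section{Proofs of Theorems \ref{THM:Relative} and \ref{THM:Local}}\label{SEC:ProofRelative}

\subsection{Nets for Costs}

We first show that the distances from $N$ points to an arrangement can be described, up to small relative error, with about $\dim\cS$ parameters. This subsection does not use independence.

\begin{lemma}\label{LEM:Span}
Let $x_1,\dots,x_N\in\R^m$, let $\dim S=d\ge1$, and let $\theta>0$. There is a subspace $L$ spanned by at most $2d+d/\theta$ of the $x_t$ such that, for every $t$,
\[\dist(x_t,S)^2\le|x_t-P_SP_Lx_t|^2\le(1+4\theta)\dist(x_t,S)^2.\]
\end{lemma}

\begin{proof}
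We first find $L$ spanned by at most $2d$ of the points with
\begin{equation}\label{EQN:Pointwise}
\dist(x_t,L)\le2\dist(x_t,S)\quad\text{for all }t.
\end{equation}
This is trivial if the points span at most $2d$ dimensions. Otherwise let $\xi>0$, put $z_t=x_t/(\dist(x_t,S)+\xi)$, and let $L$ be spanned by $2d$ of the $z_t$ with maximal volume. For $z_t\notin L$, let $Z$ be the matrix formed by these $2d$ vectors and $z_t$. By Cramer's rule and maximality, the largest diagonal entry of $(Z^TZ)^{-1}$ is the one belonging to $z_t$, and it equals $\dist(z_t,L)^{-2}$. All columns of $Z$ are within distance $1$ of $S$, so $\sum_{i>d}\sigma_i(Z)^2\le2d+1$. By Cauchy--Schwarz,
\[\frac{2d+1}{\dist(z_t,L)^2}\ge\tr\big((Z^TZ)^{-1}\big)\ge\sum_{i=d+1}^{2d+1}\sigma_i(Z)^{-2}\ge\frac{(d+1)^2}{2d+1}.\]
Hence $\dist(z_t,L)\le2$. Letting $\xi\to0$ along a sequence on which the selected indices are constant proves \eqref{EQN:Pointwise}.

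Now write $y_t=x_t-P_Lx_t$. As long as some $t$ has $|P_Sy_t|^2>\theta|y_t|^2$, add $x_t$ to $L$. Each step preserves \eqref{EQN:Pointwise} and increases $\tr(P_SP_L)$ by more than $\theta$. This trace is at most $d$, so there are at most $d/\theta$ steps. At the end, $|P_Sy_t|^2\le4\theta\dist(x_t,S)^2$ for all $t$. The lemma follows from the orthogonal decomposition $x_t-P_SP_Lx_t=(I-P_S)x_t+P_Sy_t$.
\end{proof}

For $y\ge0$, let $\psi(y)$ be the logarithm of the point of $[1/N,N]$ nearest to $y$.

\begin{lemma}\label{LEM:Net}
Let $x_1,\dots,x_N\in\R^m$ and $1/N\le\theta\le\frac12$. The set of vectors $\big(\psi(\lambda c(x_t,\cS))\big)_{t\le N}$, with $\lambda>0$ and $\dim\cS\le k$, has a $\theta$-net in the maximum norm of cardinality $\exp(O(k\theta^{-3}\log^2N))$.
\end{lemma}

\begin{proof}
As $\psi$ is monotone, the vector of an arrangement is the coordinatewise minimum of the vectors of its subspaces. There are at most $2^k$ possible lists of dimensions. It therefore suffices to prove the bound $\exp(O(d\theta^{-3}\log^2N))$ for single subspaces of dimension $d$. For this we bound the size of any finite family of pairs $(\lambda,S)$ whose vectors are pairwise more than $\theta$ apart.

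For each pair, choose $L$ by Lemma \ref{LEM:Span} with parameter $\theta/32$. A normalized Gaussian matrix $\Gamma$ with $h=O(\theta^{-2}\log N)$ rows preserves the squared norms of the $N$ vectors $x_t-P_SP_Lx_t$ within factors $e^{\pm\theta/8}$ with probability at least $\frac12$. Fix a $\Gamma$ which does so for at least half of the pairs, and discard the others. Each remaining pair satisfies
\[\big|\psi(\lambda\dist(x_t,S)^2)-\psi(q_t)\big|\le\theta/4,\qquad q_t:=|\mu\Gamma x_t-\Xi P_Lx_t|^2,\]
where $\mu=\sqrt\lambda$ and $\Xi:L\to\R^h$ is the restriction of $\sqrt\lambda\,\Gamma P_S$.

There are $N^{O(d/\theta)}$ choices of $L$. For each, the $q_t$ are quadratic polynomials in the $O(hd/\theta)$ variables $(\mu,\Xi)$. Take a grid of $O(N\log N)$ points in $[-\log N,\log N]$ which contains the endpoints and has mesh at most $\theta/2$. Record the signs of $q_t-e^y$ for all $t$ and all grid points $y$. If two pairs have the same $L$ and the same signs, then their values $\psi(q_t)$ differ by at most $\theta/2$. Their vectors are then within $\theta$, so the pairs coincide. By Theorem \ref{THM:Warren}, the family has at most $N^{O(hd/\theta)}$ members.
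\end{proof}

\begin{proposition}\label{PROP:Uniform}
Fix $x_1,\dots,x_n\in\R^m$, a distribution $p$, and $M\ge1$. Consider all functions $g(j)=\min\{\lambda c(x_j,\cS),M\}$ with $\lambda>0$, $\dim\cS\le k$ and $\E_pg\le1$. If
\[N\gtrsim Mk\eps^{-3}\log^2\big(Mk/(\eps\delta)\big),\]
then $Z:=\sup_g|\E_Ng-\E_pg|\le\eps$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Condition on the sample. Since $M\le N$, the function $\bar g:=\max\{g,1/N\}$ equals $\min\{M,e^{\psi(\lambda c)}\}$. It satisfies $\E_N\bar g\le2+Z$ and $\E_N\bar g^2\le M(2+Z)$.

Let $\theta_i=2^{-i}$ for $1\le i\le s$, where $\theta_s$ is within a factor $2$ of a small constant times $\eps$. Lemma \ref{LEM:Net}, applied to the sampled points, provides approximants $g_i$ with $e^{-\theta_i}\bar g\le g_i\le e^{\theta_i}\bar g$ on the sample. As $g$ varies, $g_i$ ranges over a set of cardinality $\exp(O(k\theta_i^{-3}\log^2N))$. With $g_0=0$, we have $|g_i-g_{i-1}|\lesssim\theta_i\bar g$ and $|g-g_s|\lesssim1/N+\theta_s\bar g$.

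Let $\sigma_t$ be independent random signs. The maximal inequality, applied to each increment, gives
\begin{align*}
\E_\sigma\sup_g\Big|\frac1N\sum_t\sigma_tg(j_t)\Big|
&\lesssim\frac1N+\theta_s(2+Z)+\sum_{i\le s}\theta_i\sqrt{\frac{M(2+Z)k\log^2N}{N\theta_i^3}}\\
&\lesssim(2+Z)\left(\theta_s+\sqrt{\frac{Mk\log^2N}{N\theta_s}}\right).
\end{align*}
By symmetrization and the choice of constants, $\E Z\le\frac\eps{10}(2+\E Z)$. Hence $\E Z\le\eps/4$, and Theorem \ref{THM:Talagrand} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{THM:Relative}(i)}]
Let $B=A_k$ and $\cS\in\fA(k,\kappa)$. By \eqref{EQN:Basic}, $\|E\|_F^2\le\cost(A,\cS)$ and $\cost(B,\cS)\le4\cost(A,\cS)$. Corollary \ref{COR:Sensitivity} and \eqref{EQN:Admissible} now give
\[c(a_j,\cS)\le2|e_j|^2+2c(b_j,\cS)\le Mp_j\cost(A,\cS),\qquad M:=34\kappa^2k/\alpha.\]
An arrangement of cost zero on $A$ has cost zero on every sample. For the others, apply Proposition \ref{PROP:Uniform} with $x_j=a_j/\sqrt{p_j}$ and $\lambda=1/\cost(A,\cS)$. The truncation at $M$ has no effect, so $\E_pg=1$ and $\E_Ng=\cost(\widehat A,\cS)/\cost(A,\cS)$.
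\end{proof}

\subsection{Adding Noise}

The remaining two bounds are proved first for an approximation $B$ of $A$. The next lemma transfers them to $A$ with a number of samples nearly linear in $k$.

\begin{lemma}\label{LEM:Noise}
Let $A=B+E$. Let $\fA$ be a class of arrangements which all satisfy $\dim\cS\le k$ and $\|E\|_F^2\le2\cost(A,\cS)$. Suppose that $p_j\|E\|_F^2\ge\alpha|e_j|^2$ for all $j$, that $p_j>0$ whenever $b_j\ne0$, and that $N\gtrsim k\alpha^{-1}\eps^{-5}\log^2(k/(\alpha\eps\delta))$. Then, outside an event of probability $\delta$, if $\widehat B$ is an $\eps$-coreset of $B$ for $\fA$, then $\widehat A$ is a $108\eps$-coreset of $A$ for $\fA$.
\end{lemma}

\begin{proof}
Let $\cS\in\fA$ have positive cost on $A$. Put $\lambda=1/(6\cost(A,\cS))$, $M=1/(\alpha\eps^2)$, and
\[g_A(j)=\lambda c(a_j,\cS)/p_j,\qquad g_B(j)=\lambda c(b_j,\cS)/p_j.\]
Then $\E_pg_A=\frac16$, and $\E_pg_B\le1$ by \eqref{EQN:Basic}. Moreover,
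\[|\sqrt{g_A(j)}-\sqrt{g_B(j)}|\le\sqrt{\lambda|e_j|^2/p_j}\le\eps\sqrt M.\]
Wherever $\max\{g_A,g_B\}>M$, we have $\sqrt{g_B}\ge\sqrt M/2$, and therefore $|g_A-g_B|\le6\eps g_B$. It follows that
\[g_A=g_B+\min\{g_A,M\}-\min\{g_B,M\}+\chi,\qquad|\chi|\le6\eps g_B.\]
Apply $\E_N-\E_p$. If $\widehat B$ is an $\eps$-coreset, the first term contributes at most $\eps$ in absolute value, and the last at most $15\eps$. By Proposition \ref{PROP:Uniform}, with probability at least $1-\delta$ each truncated term contributes at most $\eps$, for all $\cS$ at once. Thus $|\E_Ng_A-\frac16|\le18\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{THM:Local}}]
Let $k=\ell d$. Assign each column $a_j$ to a nearest given subspace and let $b_j$ be its projection there. Then $B$ splits into at most $\ell$ column blocks $B^{(h)}$ of rank at most $d$. The residual $E=A-B$ satisfies $\|E\|_F^2\le2\cost(A,\cS)$ for all $\cS\in\fA(\ell,d,\kappa)$. Compute the scores $s_j$ within each block. Their total is at most $2k$, so we can choose $p$ with $p_j\ge s_j/(4k)$ and $p_j\|E\|_F^2\ge\frac12|e_j|^2$.

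Fix a block and let $L$ be its range. We claim that this block sees only a small part of any $\cS\in\fA(\ell,d,\kappa)$. Let $S_i'\subset S_i$ be spanned by the eigenvectors of $P_{S_i}P_LP_{S_i}$ with eigenvalue greater than $\eps$. Then
\[\sum_i\dim S_i'\le\eps^{-1}\tr(P_LQQ^T)\le\kappa^2d/\eps.\]
Let $y_a\in S_i$ be orthonormal eigenvectors for the positive eigenvalues $\mu_a$. The vectors $P_Ly_a/\sqrt{\mu_a}$ are orthonormal. If $b\in L$ has coefficients $\beta_a$ along them, then
\[\dist(b,S_i')^2-\dist(b,S_i)^2=\sum_{\mu_a\le\eps}\mu_a\beta_a^2\le\eps\Big(|b|^2-\sum_{\mu_a>\eps}\mu_a\beta_a^2\Big)=\eps\dist(b,S_i')^2.\]
Let $\cS'$ consist of the nonzero $S_i'$. If there are none, let it be the axis of one additional coordinate. In either case,
\begin{equation}\label{EQN:Trim}
(1-\eps)c(b,\cS')\le c(b,\cS)\le c(b,\cS'),\qquad b\in L.
\end{equation}

By \eqref{EQN:Trim} and Corollary \ref{COR:Sensitivity}, the columns of the block satisfy $c(b_j,\cS')\le16\kappa^2kp_j\cost(B^{(h)},\cS')$. Apply Proposition \ref{PROP:Uniform} with $x_j=b_j/\sqrt{p_j}$ on the block and $x_j=0$ elsewhere, with $M=16\kappa^2k$, with dimension bound $\kappa^2d/\eps$, and with failure probability $\delta/(2\ell)$. This requires $N\gtrsim\kappa^4kd\eps^{-4}\log^2(\kappa k/(\eps\delta))$. Together with \eqref{EQN:Trim}, it shows that the sample preserves $\cost(B^{(h)},\cS)$ to relative error $4\eps$ for all $\cS$.

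Summing over the blocks shows that $\widehat B$ is a $4\eps$-coreset of $B$. Divide $\eps$ by a constant and apply Lemma \ref{LEM:Noise}.
\end{proof}

\subsection{Orthogonal Subspaces}

When $\kappa=1$, the cost of a column is an explicit function of the quadratic forms of Section \ref{SEC:Scores}. This allows a contraction argument, which saves a factor of $k$. Assume $\eps\le\frac14$, and for $q,y\ge0$ and $\beta>0$ define
\[h(q):=\tfrac12-\sqrt{\max\{\tfrac14-q,\eps^2\}},\qquad\phi(y,\beta):=\beta h(y/\beta),\qquad\phi(y,0):=0.\]
Then $0\le\phi(y,\beta)\le2y$, and $\phi$ is $(2\eps)^{-1}$-Lipschitz in $y$. For a list $\mathbf X=(X_i)$ of at most $k$ matrices, let
\[\Psi_j(\mathbf X):=\max_i\phi\big(f_j(X_i),|b_j|^2\big).\]

\begin{lemma}\label{LEM:Contraction}
Let $\rank(B)\le k$, $p_j\ge\alpha s_j(B)/(2k)$, and $N\gtrsim k\alpha^{-1}\eps^{-4}\log(k/(\alpha\eps\delta))$. With probability at least $1-\delta$, every such list satisfies
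\[\Big|\sum_j(w_j-1)\Psi_j(\mathbf X)\Big|\lesssim\eps\sum_i\cE(X_i).\]
\end{lemma}

\begin{proof}
Pad the list with zeros to length $k$. We may assume that $\sum_i\cE(X_i)>0$; let $\lambda$ be its reciprocal. Put $M=2k/\alpha$ and $y_{ji}=\lambda f_j(X_i)/p_j$, so that $0\le y_{ji}\le M$ by \eqref{EQN:Forms}. By homogeneity,
\[g(j):=\lambda\Psi_j(\mathbf X)/p_j=\max_i\phi\big(y_{ji},\lambda|b_j|^2/p_j\big).\]
We have $0\le g\le2M$ and $\E_pg\le2$. By Theorem \ref{THM:Talagrand} and symmetrization, it suffices to prove that $\E\sup_g|\frac1N\sum_t\gamma_tg(j_t)|\lesssim\eps$, where the $\gamma_t$ are independent standard Gaussians. Condition on the sample and let $\Lambda=\|\sum_jw_jG_j\|$.

We first freeze the second argument of $\phi$. With $q=y/\beta$, we have almost everywhere
\[|\partial_\beta\phi|=|h(q)-qh'(q)|\lesssim\eps^{-1}\min\{1,q^2\}.\]
So the curve $\beta\mapsto\phi(\cdot,\beta)$ has length $O(M/\eps)$ in the uniform norm on $[0,M]$. Hence the $\lambda$-axis splits into $O(NM/\eps^2)\le N^2$ intervals, on each of which all $N$ functions $\phi(\cdot,\lambda|b_{j_t}|^2/p_{j_t})$ vary by at most $\eps$. Replace $\lambda$, in the second argument only, by a fixed point of its interval. The resulting function $\tilde g$ is within $\eps$ of $g$ on the sample.

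Fix an interval, and adjoin the zero array $y$ to the family. The value $\tilde g(j_t)$ is now a fixed $(2\eps)^{-1}$-Lipschitz function of $(y_{j_ti})_{i\le k}\in\R^k$. Let $\gamma_{ti}$ be further independent standard Gaussians. The Sudakov--Fernique inequality, \eqref{EQN:Forms} and Theorem \ref{THM:Tropp} give, in turn,
\begin{align*}
\E_\gamma\sup\frac1N\sum_t\gamma_t\tilde g(j_t)
&\le\frac1{2\eps}\E_\gamma\sup\frac1N\sum_{t,i}\gamma_{ti}y_{j_ti}\\
&\le\frac1{2\eps}\E_\gamma\max_{i\le k}\Big\|\frac1N\sum_t\gamma_{ti}\frac{G_{j_t}}{p_{j_t}}\Big\|
\lesssim\frac1\eps\sqrt{\frac{M\Lambda\log(2k)}{N}}.
\end{align*}
In the last step, the maximum is the norm of a block diagonal Gaussian series of order at most $k(k^2+k)$ and variance at most $M\Lambda/N$.

Also $\E_N\tilde g^2\le\frac{4M}N\sum_{t,i}y_{j_ti}\le4M\Lambda$. By Gaussian concentration, taking the maximum over all intervals and both signs adds $O(\sqrt{M\Lambda\log N/N})$. Finally, $\E\Lambda\le3$ by Theorem \ref{THM:Tropp}. The total is $O(\eps+\eps^{-1}\sqrt{M\log N/N})=O(\eps)$.
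\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{THM:Relative}(ii)}]
Let $B=A_k$ and $\cS\in\fA(k,1)$, so that the $\Pi_i$ are orthogonal projections. Define
\[\tilde c_j:=|\Pi_0b_j|^2+\sum_{i=1}^\ell\Psi_j(\Pi_i)-\Psi_j(\Pi_1,\dots,\Pi_\ell).\]
Fix $b_j\ne0$ and put $\pi_i=|\Pi_ib_j|^2/|b_j|^2$, so that $\sum_{i\ge0}\pi_i=1$. Then $f_j(\Pi_i)=|b_j|^2\pi_i(1-\pi_i)$, and hence
\[\Psi_j(\Pi_i)=|b_j|^2\min\{\pi_i,\,1-\pi_i,\,\tfrac12-\eps\}.\]
Say $\pi_1$ is the largest of $\pi_1,\dots,\pi_\ell$. For $i\ge2$ we have $\pi_i\le\min\{\pi_1,1-\pi_1\}$, so the maximum defining $\Psi_j(\Pi_1,\dots,\Pi_\ell)$ is attained at $i=1$. Thus
\[\tilde c_j=|b_j|^2\Big(\pi_0+\sum_{i\ge2}\min\{\pi_i,\tfrac12-\eps\}\Big),\qquad c(b_j,\cS)=|b_j|^2\Big(\pi_0+\sum_{i\ge2}\pi_i\Big),\]
which gives $(1-2\eps)c(b_j,\cS)\le\tilde c_j\le c(b_j,\cS)$.

Apply Theorem \ref{THM:Tropp} and \eqref{EQN:Forms} to the first term in the definition of $\tilde c_j$, and Lemma \ref{LEM:Contraction} to the others. With probability at least $1-\delta/2$, all $\cS\in\fA(k,1)$ satisfy
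\[\Big|\sum_j(w_j-1)\tilde c_j\Big|\lesssim\eps\Big(\|\Pi_0B\|_F^2+\sum_{i\ge1}\cE(\Pi_i)\Big)\le2\eps\cost(B,\cS),\]
where the last step is Lemma \ref{LEM:Compare}. So $\widehat B$ is an $O(\eps)$-coreset of $B$. Divide $\eps$ by a constant and apply Lemma \ref{LEM:Noise}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHKS} A. Aldroubi, K. Hamm, A. B. Koku, and A. Sekmen. CUR decompositions, similarity matrices, and subspace clustering. \emph{Front. Appl. Math. Stat.}, 4:65, 2019.

\bibitem{BK} A. A. Bencz\'ur and D. R. Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. In \emph{STOC}, 1996.

\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem{BLST} M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn, and M. B. Toftrup. On generalization bounds for projective clustering. In \emph{NeurIPS}, 2023. arXiv:2310.09127.

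\bibitem{CEMMP} M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem{CMM} M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

\bibitem{CLSS} V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In \emph{STOC}, 2022.

\bibitem{CK} J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. \emph{Int. J. Comput. Vis.}, 29:159--179, 1998.

\bibitem{EdV} M. Edwards and K. Varadarajan. No coreset, no cry: II. In \emph{FSTTCS}, 2005.

\bibitem{EV} E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35:2765--2781, 2013.

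\bibitem{FL} D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem{FSS} D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and projective clustering. \emph{SIAM J. Comput.}, 49:601--657, 2020.

\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280:47--51, 2001.

\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012.

\bibitem{HH} K. Hamm and L. Huang. Stability of sampling for CUR decompositions. \emph{Found. Data Sci.}, 2:83--99, 2020.

\bibitem{HP} S. Har-Peled. No coreset, no cry. In \emph{FSTTCS}, 2004.

\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

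\bibitem{LMW} H. Lin, V. Mirrokni, and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 316:573--577, 1993.

\bibitem{SS} D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40:1913--1926, 2011.

\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem{Tukan} M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. In \emph{AISTATS}, 2022. arXiv:2203.04370.

\bibitem{VX} K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In \emph{FSTTCS}, 2012. arXiv:1209.4893.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

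\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
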